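# Brownian Fluctuations of Spanning Trees in Image Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Tree-based segmentation replaces an image graph by a minimum spanning tree and then cuts the tree. We measure what the first step loses. The image is a smooth function observed with independent Gaussian noise on about $L^2$ Poisson–Voronoi superpixels. Under a condition on the correlation length of Voronoi percolation, we prove that, away from critical points, a branch of the tree is a gradient line plus a time-changed Brownian motion. We determine its variance up to logarithmic factors. For noise level $L^{-\theta}$, the condition follows from published estimates when $2/3\le\theta<1$, and from two recent preprints for all $0\le\theta<1$. With those preprints, the fluctuation at constant noise level has size $L^{-3/14+o(1)}$. When a saddle separates two basins, the fluctuation scale also bounds from below, up to a factor $L^{o(1)}$, the error of every segmentation that deletes a bounded number of tree edges.*

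## 1. Introduction

Many segmentation methods reduce the adjacency graph of an image to a spanning tree and look for the segments in that tree. Normalized Tree Partitioning (NTP), due to Wang et al. [1], is a clear example. It fits a minimum spanning tree to a graph of superpixels and then solves the two-way normalized cut problem on the tree exactly. Its authors attribute most of the remaining approximation to tree fitting, but do not quantify it. We ask how far noise moves the branches of the tree, and how much error this forces on any later cut.

Earlier work falls into three groups. The first gives deterministic descriptions of tree-based methods [2, 3], including the equivalence of watersheds and minimum spanning forests [4]. Reininghaus et al. [5] observed that randomizing a discrete gradient appears to restore convergence of separatrices. The second group studies the statistics of single linkage and of gradient trees [6, 7, 8]. The third concerns percolation. Invasion in a gradient goes back to Wilkinson [9]. Nolin [10] found the width exponent $4/7$ of a gradient percolation front on the triangular lattice. Garban, Pete and Schramm [11] constructed the scaling limit of the minimum spanning tree without a gradient.

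Brownian limits are known for directed forests defined by nearest-neighbor rules [12, 13]. In our setting the tree is defined by global optimization, is near-critical over a growing range of scales, and lies on a curved landscape. We know of no earlier fluctuation theorem for it.

### 1.1. Our approach

The analysis has two steps.

1. On a linear ramp, a branch is close to a martingale. Only a few disjoint branches cross a box of near-critical size, and their positions are translation invariant. This gives a lower bound on the variance, which in turn forces neighboring branches to merge.
2. On a curved landscape, merging makes a branch forget its past. Reflection symmetry then cancels its drift, with an error smaller than its random fluctuation.

The main results are a Brownian approximation of branches (Theorem 1), a merging theorem (Theorem 2), and a lower bound for all tree partitioning methods (Theorem 3).

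Sec. 2 defines the model and shows that branches are determined locally. Sec. 3 proves Theorem 1, and Sec. 4 treats partitioning. Sec. 5 verifies the correlation-length condition and computes the exponent. The percolation estimates are proved in the Appendix.

## 2. Tree fitting for a noisy image

### 2.1. Background

Color the cells of a planar Poisson–Voronoi tessellation of intensity one black independently with probability $p$. Let $\alpha(s)$ be the probability, at $p=1/2$, of four alternating arms from distance $1$ to distance $s$. Put $I(s)=s^2\alpha(s)$.

For $1/2<p\le3/4$, the correlation length $\chi(p)$ is the least scale at which a $2:1$ rectangle has a long black crossing with probability at least $1-\epsilon_0$. Here $\epsilon_0$ is a small fixed constant. We use the following results of Vanneuville [14, Props. 1.6 and 1.13, Thm. 1.11, Sec. 5.1].

**(P1)** For $1\le r\le R$, we have $c(R/r)^c\le I(R)/I(r)\le C(R/r)^2$. Also $I(\chi(p))\asymp(p-1/2)^{-1}$.

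**(P2)** At scales $R\le\chi(p)$, and at all scales if $p=1/2$, a rectangle of fixed shape is crossed by either color with probability at least $c$. For every $A$, the conditional probability given the tessellation is at least $c(A)$, outside an event of probability $R^{-A}$.

### 2.2. The model and the main theorem

Let $h$ be a smooth function on the unit torus, representing boundary strength. The superpixels are the Voronoi cells of a Poisson process of intensity $L^2$, whose points we call *sites*. We observe

$$W_v=h(v)+\sigma\zeta_v,\qquad \sigma=L^{-\theta},$$

where $0\le\theta<1$ is fixed and the $\zeta_v$ are independent standard Gaussians.

An edge between adjacent sites $v,v'$ has weight $\max(W_v,W_{v'})$, with ties broken by the smaller value. This is a standard watershed dissimilarity. Let $T$ be the minimum spanning tree, drawn with straight edges. The entropy used in [1] increases with the dissimilarity, so $T$ is the tree that [1] would fit to this graph.

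Define

$$\xi=\inf\{s\ge1:sI(s)\ge\sigma L\},\qquad w=\xi/L .$$

By (P1), $L^c\le\xi\le L^{1-c}$. Our condition is that, for some $c_0>0$ and all large $L$,

$$\xi^5\le\sigma^2L^{3-c_0}. \tag{H}$$

We write $a\lesssim b$ for $a\le b(\log L)^{O(1)}$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

**Theorem 1.** *Assume (H). Let $x,x',o$ be distinct points in this order on a descending gradient line of $h$; the point $o$ may be its limit. Near the arc from $x$ to $x'$, let $u$ be a smooth function that is constant on gradient lines, with $\nabla u\ne0$ and $u(x)=0$. Let $\gamma$ be the path of $T$ from the cell of $x$ to the cell of $o$.*

*There are a constant $c>0$, a deterministic piecewise linear function $V=V_L$ with $V(0)=0$ and $V'\approx w$, and a coupling with a standard Brownian motion $B$, such that the following holds with probability $1-o(1)$. Every $z\in\gamma$ with $h(z)\ge h(x')$ lies in the domain of $u$ and satisfies*

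$$\big|u(z)-B\big(V(h(x)-h(z))\big)\big|\le w^{1/2}L^{-c}.$$

Here $V=0$ at negative arguments. In particular, the lateral displacement at a fixed lower level is asymptotically Gaussian, with variance $\approx w$.

### 2.3. Branches

Until Sec. 5 the proofs use the torus magnified by $L$. Put $g(z)=Lh(z/L)$ and $S=\sigma L$, and rescale $u$ and $W$ in the same way, so that $W_v=g(v)+S\zeta_v$. First derivatives of $g$ and $u$ are $O(1)$, and second derivatives are $O(1/L)$. The *data* in a region are its sites together with their values $W$.

An event is *negligible* if its probability is $O(L^{-A})$ for every $A$. Outside such an event every disc of radius $\log L$ contains a site. We may therefore define adjacency using only empty discs of radius at most $\log L$, which makes it local.

We discard negligible events throughout. All variables below are polynomially bounded. Discarding therefore changes expectations negligibly, and likewise conditional expectations outside a negligible event.

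Put $m=\xi\log^2L$.

**Lemma 1.** *Fix a constant $A$ and a magnified compact set $\Omega$ without critical points. There is $M\approx\xi$, with $M\ge m\log L$, such that outside a negligible event:*

*(a) For every curve $\Gamma$, some connected subgraph within distance $m$ of $\Gamma$ has $S\zeta\le\xi$ at all its sites and meets every path of diameter at least $m$ that meets $\Gamma$.*

*(b) Every path of diameter at least $m$ has a site with $S\zeta\ge-\xi$.*

*(c) Every path in $\Omega$ of diameter at least $M$ on which $W\le t$ meets a connected subgraph on which $W\le t-\xi$. This subgraph contains, within distance $O(M)$ of the path, a path of diameter at least $m$ on which $g\le t-Am$.*

*(d) A disc of radius $a\ge m$ meets $\lesssim(a/\xi)^2$ disjoint paths of diameter at least $m$ on which $S\zeta\le Am$.*

Set

$$\Lambda=4M/\xi,\qquad R_0=\Lambda M\log L,\qquad N=R_0\log L,\qquad b=\Lambda^2N .$$

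Thus $R_0,N,b\approx\xi$.

Run Prim's algorithm from a site $v$ until it first adds a site farther than $R_0$ from $v$. Let $\pi(v)$ be the first step of the tree path to that site. This rule reads only data within $2R_0$ of $v$, and it commutes with isometries. The *branch* from a point is the polygonal curve $v,\pi(v),\pi^2(v),\ldots$, where $v$ is the nearest site.

**Lemma 2.** *Let $\Omega$ be as above. Suppose $o$ is lower than all of $\Omega$ and can be reached from every point of a neighborhood of $\Omega$ by a curve on which $g$ does not increase. Outside a negligible event, the following hold inside $\Omega$.*

*(i) Branches are the paths of $T$ toward $o$. After visiting $z\in\Omega$, such a path never rises above $g(z)+Cm$.*

*(ii) If $z'$ follows $z$ on a branch, then $|z-z'|\le\Lambda\,(g(z)-g(z')+M)$.*

*(iii) There is $K\lesssim1$ such that a disc of radius $b$ meets at most $K$ disjoint pieces of branches that each descend by $N$.*

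*Proof.* Enlarge $\Omega$ slightly. Recall that every subpath of $T$ minimizes the maximum of $W$ among paths with the same ends.

Let $\gamma$ be a tree path to $o$, and let $\gamma^\circ$ be its shortest terminal piece of diameter at least $m$. Let $\tau(z)$ be the maximum of $W$ along $\gamma$ from $z$ to the start of $\gamma^\circ$. It is non-increasing along $\gamma$.

Suppose $z\in\Omega$ is preceded on $\gamma$ by a piece of diameter at least $m$. Apply Lemma 1(a) to a descending curve from $z$ to $o$. The resulting subgraph joins that piece to $\gamma^\circ$, so

$$\tau(z)\le g(z)+Cm. \tag{1}$$

Lemma 1(b) gives $g(z')\le\tau(z')+Cm$ for every $z'\in\gamma$ farther than $4m$ from $o$. These two bounds prove the claim about rising.

Now take a piece of $\gamma$ in $\Omega$ of diameter at least $M$, and let $t$ be the value of $\tau$ at its start. Apply Lemma 1(c) with $A$ large, followed by Lemma 1(a). Together they join the piece to $\gamma^\circ$ through sites with $W\le t-\xi$. Hence $\tau$ drops by at least $\xi$ along the piece. Applying this to consecutive pieces proves (ii) for tree paths.

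By (1), such paths have $S\zeta\le Cm$ beyond their initial pieces. So Lemma 1(d) proves (iii) for them.

It remains to identify $\pi$. Suppose Prim's algorithm from $v$ exits at $z$, and $\pi(v)$ is not the first step toward $o$. Then the tree path from $z$ to $o$ passes through $v$, and (ii) gives $g(z)\ge g(v)+M\log L-M$. By Lemma 1(b), Prim's algorithm has added an edge of weight at least $g(z)-Cm$. But by (1), the path from $v$ toward $o$ leaves the disc using only edges of weight at most $g(v)+Cm$. One of those edges is always available to the algorithm before it exits, a contradiction. □

We will use three consequences repeatedly.

- A branch moves by $o(b)$ while it descends by $O(N)$.
- Until it first reaches level $t$, it is determined by the data in $\{g>t-o(N)\}$.
- If it starts at level $t$, it is determined by the data in $\{g<t+o(N)\}$.

On the negligible event that a branch violates (ii), we stop it at the violation. A *flow box* is a rectangle in the coordinates $(u,g)$.

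**Lemma 3.** *Consider two branches in a flow box.*

*(i) Suppose they start above level $t$, and all points of the first at level $t$ have smaller $u$ than all points of the second at that level. Then their first visits to any lower level are weakly in the same order.*

*(ii) Suppose they start at fixed points and are stopped at a fixed level. The probability that they come within distance $N$ of each other is at least the probability that they intersect when run on independent copies of the data.*

*Proof.* For (i), take the piece of each branch from its last visit to level $t$ before it reaches the lower level, up to its first visit to that level. These pieces are crosscuts of a rectangle. Disjoint crosscuts preserve order, and branches that meet coincide afterwards.

For (ii), record the union of unit grid squares read by each branch. The event that this union is a given set depends only on the data in that set. Summing over pairs of disjoint sets shows that the two unions are disjoint with the same probability in both experiments. Intersecting curves have intersecting unions, and intersecting unions force the curves within distance $N$. □

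In particular, if two branches merge, every branch lying between them in the sense of (i) merges with them.

## 3. Fluctuations of a branch

### 3.1. The linear ramp

Let $g$ be linear on the plane, with $g(0)=0$ and slope in a fixed compact subset of $(0,\infty)$. Lemmas 2 and 3 apply on regions of diameter $o(L)$, since these can be placed in a torus landscape that is linear on a fixed disc.

Let $X$ be the coordinate along level lines. Let $X(s)$ be its value when the branch from the origin first reaches level $-s$.

**Lemma 4.** *(i) For $100N\le s\le L^{1-c}$, the variable $X(s)$ is symmetric and has variance $\approx s\xi$. Outside a negligible event, $|X(s)|\lesssim\sqrt{s\xi}$.*

*(ii) For $b\le a\lesssim\xi$ there is $H\lesssim\xi$ with the following property. The branches from the two points of level $0$ with $X=\pm a$ merge before level $-H$ with probability at least $1-1/\log L$.*

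*Proof.* Symmetry follows by reflection. For $j\ge1$, let $\mathcal F_j$ be generated by the data above level $-10jN$, and let $\mathcal F_0$ be trivial. Put $Z_j=\mathbb E[X(s)\mid\mathcal F_j]$.

Let $z_j$ be the first point of the branch at level $-10jN+N$. It is $\mathcal F_j$-measurable. Start two further branches at level $-10jN-N$, at lateral positions $X(z_j)\pm b$. They use only data independent of $\mathcal F_j$, and by symmetry their expected displacements vanish. They enclose the original branch by Lemma 3(i). Hence

$$Z_j=X(z_j)+O(b) \tag{2}$$

as long as $(10j+3)N\le s$. All increments of the martingale $Z$, including the last few, are therefore $O(b)$. This gives the upper bound on the variance, and Azuma's inequality gives the tail bound.

*Lower bound on the variance.* Let $(10j+13)N\le s$, and consider the slab between levels $-10jN$ and $-10(j+1)N$. For each site $v$ between levels $-(10j+3)N$ and $-(10j+4)N$, define $f(v)$ as follows. It is the conditional expectation, given the data in the slab, of the lateral position at which the branch from $v$ first reaches level $-s$.

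The set $\mathcal S$ of these values is independent of $\mathcal F_j$, and its law is invariant under translations. Our branch passes through one of these sites, so $Z_{j+1}\in\mathcal S$.

As in (2), $f(v)=X(v)+O(b)$. Two sites whose branches merge above level $-(10j+8)N$ have the same value of $f$. By Lemma 2(iii), an interval of length $b$ therefore contains $O(K)$ values of $\mathcal S$, up to negligible displacements.

By translation invariance, the probability that a fixed number lies within $r\ge1$ of $\mathcal S$ equals the expected density of the $r$-neighborhood of $\mathcal S$. Consequently

$$\mathbb P\big(|Z_{j+1}-Z_j|\le r\mid\mathcal F_j\big)\le CKr/b .$$

Taking $r=b/(2CK)$ gives

$$\mathbb E[(Z_{j+1}-Z_j)^2\mid\mathcal F_j]\gtrsim\xi^2. \tag{3}$$

Summing over $j$ proves (i).

*Merging.* Start $J+1$ branches at level $0$ with spacing $2a$, where $J=\lceil K\log^2L\rceil$. First run the two extreme branches on independent data.

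The difference of their martingales starts at $d=2Ja$. It has increments $O(b)$ and satisfies (3). By optional stopping, it leaves the interval $(-Cb,\,d\log^2L)$ through the top with probability $O(\log^{-2}L)$. Its expected exit time is $\lesssim1$. Thus, for a suitable $s\lesssim\xi$, it falls below $-Cb$ before level $-s$ with probability $1-O(\log^{-2}L)$. For $C$ large, (2) shows that the two curves have then crossed.

By Lemma 3(ii), the extreme branches on common data come within distance $N$ with at least this probability. When they do, all intermediate branches pass through a disc of radius $b$. By Lemma 2(iii), at most $K$ of them remain distinct at level $-H$, where $H=s+10N$.

Let $\rho$ be the probability that two consecutive branches are still distinct at that level. Branches that have merged form intervals in the starting order, so

$$J\rho\le K+O(J\log^{-2}L).$$

This proves (ii). □

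### 3.2. The curved landscape

Suppose two landscapes differ by at most $\delta$ on a disc of radius $R$. Given the sites, the observations are Gaussian vectors whose means differ by at most $\delta$ in each coordinate. The laws of the data in the disc thus have total variation distance at most

$$C\delta R/S. \tag{4}$$

For $R\lesssim\xi$, replacing $g$ by its linearization therefore costs $\lesssim\xi^3/(SL)$. By (H),

$$\xi^3/(SL)\le w^{1/2}L^{-c_0/2}. \tag{5}$$

Take a flow box around the arc in Theorem 1, extending slightly beyond both ends. Lemma 2 applies to it, so we may treat $\gamma$ as the branch from $x$.

Let $H$ be given by Lemma 4(ii) for $a=b$. Put $\ell=H+10N$ and $t_j=g(x)-j\ell$. For $j\ge1$, let $\mathcal F_j$ be generated by the data in $\{g>t_j\}$. For $j\le0$ it is trivial.

Let $z_j$ be the first point of $\gamma$ at level $t_j+N$. Let $x_j$ be the point at level $t_j-N$ on the gradient line through $z_j$. Both are $\mathcal F_j$-measurable.

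We measure the position of a branch by an integral, because first visits are sensitive to small changes of a level line. Fix a smooth $\varphi\ge0$ supported in $[-N,N]$, with integral one, $\varphi=O(N^{-1})$ and $\varphi'=O(N^{-2})$. Put

$$U_0=0,\qquad U_j=-\int_\gamma u\,\varphi(g-t_j)\,dg,\qquad\Delta_j=U_{j+1}-U_j .$$

Only one crosscut of the band $|g-t_j|\le2N$ contributes to $U_j$. Its crossings of a generic level line alternate in sign along that line, so $U_j=u(z_j)+O(b)$. Also, $\Delta_j$ is $\mathcal F_{j+2}$-measurable and $|\Delta_j|\lesssim\xi$.

Let $n=\lceil\log^2L\rceil$. For now, set $\Delta_i=0$ if $\gamma$ has left the middle half of the width of the flow box before $z_{i-n}$. We will see that this event is negligible.

**Lemma 5.** *For $i>n$, we have $|\mathbb E[\Delta_i\mid\mathcal F_{i-n}]|\le\xi w^{1/2}L^{-c}$.*

*Proof.* For a point $y$, let $e$ be the unit tangent to the level line at $y$. Let $\Phi(y)$ be the event that the branches from $y\pm be$ merge before the linearization of $g$ at $y$ has dropped by $H$.

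If $y$ has level $t_j-N$, this event is determined by the data between levels $t_j$ and $t_{j+1}$. By Lemma 4(ii), (4) and (5), it has probability at least $1/2$. On $\Phi(x_j)$, both $\gamma$ and the branch from $x_j$ are enclosed by the two merging branches. They therefore coincide below level $t_{j+1}+2N$.

Decompose according to the first $j\in[i-n,i-2]$ for which $\Phi(x_j)$ holds. The conditional probability that there is none is at most $2^{-(n-1)}$, which is negligible. The point $x_j$ and the failure of all earlier attempts are $\mathcal F_j$-measurable. The branches started around $x_j$ use only data below level $t_j$.

It thus suffices to bound, for a deterministic $y$ of level $t_j-N$,

$$G(y)=\mathbb E\big[\mathbf 1_{\Phi(y)}\,\Delta_i(y)\big],$$

where $\Delta_i(y)$ is computed along the branch from $y$. This expectation involves only a disc of radius $\lesssim\xi$.

First replace $u$ and $g$, in the integrals defining $\Delta_i(y)$, by their linearizations at $y$. The constant $u(y)$ cancels between the two integrals and may be subtracted. The original and linearized differential forms then differ by $\lesssim\xi/L$, and their exterior derivatives differ by $\lesssim1/L$. Close each crosscut along the boundary of a rectangle of size $\lesssim\xi$. Green's formula shows that $\Delta_i(y)$ changes by $\lesssim\xi^2/L$.

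Next replace the data by data from the linearized landscape. By (4), the expectation changes by $\lesssim\xi\cdot\xi^3/(SL)$.

The resulting expectation is zero. Indeed, reflection in the gradient line through $y$ preserves the law of the data and the event $\Phi(y)$, and it reverses the linearized increment. Hence

$$|G(y)|\lesssim\xi\big(w+\xi^3/(SL)\big).$$

Now apply (5) and $w\le L^{-c}$. □

Following Gordin's method [15], define

$$Q_j=\sum_{i=0}^{j+n}\big(\mathbb E[\Delta_i\mid\mathcal F_j]-\mathbb E[\Delta_i\mid\mathcal F_{i-n}]\big).$$

This is a martingale with $Q_0=0$ and increments $\lesssim\xi$. There are $O(1/w)$ levels, so Lemma 5 gives

$$\max_j|U_j-Q_j|\le\sqrt{\xi L}\,L^{-c}. \tag{6}$$

By Azuma's inequality, outside a negligible event,

$$\max_j|U_j|\lesssim\sqrt{\xi L}. \tag{7}$$

In particular, $\gamma$ stays in the middle of the flow box and the truncation of $\Delta_i$ never takes effect.

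We now identify the variance. Put $q=\lfloor L^\kappa\rfloor$, where $\kappa>0$ is a sufficiently small constant. Let $y_j$ be the point of level $t_j$ on the gradient line through $x$. Define

$$v_j=|\nabla u(y_j)|^2\operatorname{Var}X(q\ell),$$

where the variance is taken on the ramp of slope $|\nabla g(y_j)|$. This number is deterministic, and $v_j\approx q\xi^2$ by Lemma 4(i).

**Lemma 6.** *For $j\ge1$, outside a negligible event,*

$$\mathbb E[(Q_{j+q}-Q_j)^2\mid\mathcal F_j]=v_j\,(1+O(L^{-c})).$$

*Proof.* Put $Y=U_{j+q}-U_j$. By Lemma 5, for small $\kappa$, the variables $Y$ and $Q_{j+q}-Q_j$ differ by $\lesssim\xi$.

Compare $g$ with the ramp through $x_j$ that has the direction of $\nabla g(x_j)$ and the slope $|\nabla g(y_j)|$. By (7), the two slopes differ by $\lesssim w^{1/2}$. The relevant disc has radius $\lesssim q\xi$. On it, the two landscapes differ by $\lesssim q^2\xi w^{1/2}=o(N)$.

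By (4) and (H), the data below level $t_j$ in this disc can be coupled with ramp data, with failure probability $\lesssim q^3L^{-c_0/2}$.

On the ramp, let $Y^\pm$ be the lateral displacements of the branches from $x_j\pm be$ over a descent of $q\ell$, multiplied by $|\nabla u(y_j)|$. Here $e$ points toward increasing $u$. Both variables have mean zero and variance $v_j$, and both are $\lesssim\sqrt q\,\xi$.

By Lemma 3(i), $Y^+-Y^-\ge-Cb$. Since this difference has mean zero, $\mathbb E|Y^+-Y^-|=O(b)$. When the coupling succeeds, the same lemma gives

$$Y^--Cb\le Y\le Y^++Cb .$$

In every case $|Y|\lesssim q\xi$. It follows that

$$\big|\mathbb E[(Q_{j+q}-Q_j)^2\mid\mathcal F_j]-v_j\big|\lesssim\sqrt q\,\xi^2+q^5\xi^2L^{-c_0/2}.$$

Divide by $v_j\approx q\xi^2$ and take $\kappa<c_0/10$. □

*Proof of Theorem 1.* Apply the Skorokhod embedding for martingales [16, Thm. A.1] to $(Q_{iq})_i$. It represents $Q_{iq}$ as $B(\tau_i)$. The conditional mean of $\tau_{i+1}-\tau_i$ is the conditional variance of the martingale increment. Its second moment is at most a constant times the fourth moment of that increment, which is $\lesssim q^2\xi^4$ by Azuma's inequality.

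Put $V_i=\sum_{r<i}v_{rq}$. There are $O(L/(q\xi))$ blocks, and the first contributes only $\lesssim q\xi^2$ to either clock. Lemma 6 and Doob's inequality give, with probability $1-o(1)$,

$$\max_i|\tau_i-V_i|\le\xi L^{1-c}.$$

The Brownian modulus of continuity and (6) now yield

$$\max_i|U_{iq}-B(V_i)|\le\sqrt{\xi L}\,L^{-c'} .$$

Within one block the branch moves by $\lesssim q\xi$, which is also within this error for small $\kappa$. Interpolate the $V_i$ linearly as a function of the descent. The slope is $\approx\xi$. Shrinking the torus by $L$ and applying Brownian scaling gives the theorem. □

## 4. Tree partitioning

The estimates above are uniform over starting points in a compact part of a flow box. We first use them to show that branches merge at the scale of their fluctuations. Statements in this section refer to the unit torus.

**Theorem 2.** *In the setting of Theorem 1, fix $\epsilon>0$. Let $x_1,x_2$ have the same height as $x$ and lie within $w^{1/2}L^{-\epsilon}$ of it. With probability $1-o(1)$, their tree paths to $o$ meet above level $h(x')$.*

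*Proof.* Run the two branches on independent data and apply Theorem 1 to each. In magnified units, their difference in $u$ starts at $O(\sqrt{\xi L}\,L^{-\epsilon})$. Up to an error $\sqrt{\xi L}\,L^{-c}$, it evolves as a Brownian motion whose variance over the first half of the descent is $\approx\xi L$. So the curves cross during that half with probability $1-o(1)$.

By Lemma 3(ii), on common data they come within distance $N$ with probability $1-o(1)$. Hence, for a suitable $a_0\lesssim\xi$, there is a first index $j$ at which their points $z_j$ are within distance $a_0$. This index is a stopping time for $(\mathcal F_j)$.

Just below level $t_j$, enclose both branches between two fresh branches at distance $2a$, where $a=C(a_0+b)$. By Lemma 4(ii), (4) and (5), these merge within a further descent $\lesssim\xi$ with probability $1-o(1)$. The enclosed branches then merge too. □

Suppose now that $h$ is a Morse function. Its true segmentation assigns almost every point to the local minimum reached by gradient descent. A *tree segmentation* deletes edges of $T$ and labels each remaining component by a local minimum. Its *error* is the area that receives the wrong label.

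**Theorem 3.** *Assume (H), and let $h$ be a Morse function with $k$ local minima.*

*(i) The least error of a tree segmentation that deletes $k-1$ edges tends to zero in probability.*

*(ii) Suppose some saddle has descending separatrices that end at different minima. Fix $k'$ and $\epsilon>0$. With probability $1-o(1)$, every tree segmentation that deletes at most $k'$ edges has error at least $w^{1/2}L^{-\epsilon}$.*

*Proof.* (i) Choose a compact subset of each basin, avoiding its minimum, so that together they have area at least $1-\delta$. Apply Theorem 1 to their points, with $o$ the minimum and $x'$ close to $o$.

By Fubini's theorem and Markov's inequality, the conclusion holds, with probability $1-o(1)$, for all of these points except a set of area $o(1)$. By Lemma 2(i), their tree paths to the minimum stay in a fixed compact subset of the basin. The unions of these paths are $k$ disjoint subtrees, and deleting $k-1$ edges separates them. Let $\delta\to0$.

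(ii) Take a thin flow box around an arc of an ascending separatrix of the saddle, with $u=0$ on that arc. The sides $u>0$ and $u<0$ lie in different basins. Choose $k'+1$ intervals of heights in the box, separated by fixed gaps.

In the upper third of each interval, pair the points with coordinates $(u,t)$ and $(-u,t)$, for $0<u<w^{1/2}L^{-\epsilon/2}$. By Theorem 2, the two branches of a pair merge within that interval with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this happens for at least half of the pairs, by area, in every interval.

Whichever $k'$ edges are deleted, one interval contains none of them. In that interval, both points of a merging pair receive the same label, so one of them is mislabeled. The error is at least $c\,w^{1/2}L^{-\epsilon/2}$. □

## 5. Analysis and comparison

### 5.1. The condition and the exponent

By (P1), $\xi^{1+c}\le CS$, so $\xi^5/S^2\le CS^{3-c'}$. If $\theta\ge2/3$, then $S\le L^{1/3}$ and (H) follows. In this range, all three theorems rest only on published results.

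For the full range we use two 2026 preprints. The first proves Cardy's formula for Voronoi percolation [17]. Given that formula, the second proves near-critical universality [18].

To state what we need, let $p_R$ be the threshold at which a square of side $R$ becomes crossed in the monotone coupling. Let $a_R$ be the expected number of pivotal sites for that square at criticality, so that $a_R\asymp I(R)$ by [14]. By [18], the pair

$$\big(a_R(p_R-\tfrac12),\ a_R(p_{2R}-\tfrac12)\big)$$

has the same limit in law as on the triangular lattice. In that limit the first coordinate is nondegenerate, and the second is distributed as $2^{-3/4}$ times the first [19].

Comparing the limits of $a_R(p_{2R}-\frac12)$ and $a_{2R}(p_{2R}-\frac12)$ gives $a_{2R}/a_R\to2^{3/4}$. Hence $I(R)=R^{3/4+o(1)}$ and $\xi=S^{4/7+o(1)}$. Then $\xi^5/S^2\le L^{6/7+o(1)}$, which proves the following.

**Corollary.** *Given [17, 18], condition (H) holds for every $0\le\theta<1$, and*

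$$w^{1/2}=L^{-(3+4\theta)/14+o(1)} .$$

### 5.2. Comparison

**Vs. other cutting rules.** Theorem 3(ii) allows the deleted edges to be chosen with full knowledge of $h$. It therefore applies, on this graph, to NTP with a fixed number of segments, to removal of a fixed number of heaviest edges [2], and to exact $k$-way optimization over connected parts of the tree. At constant noise level, the Corollary shows that none of them has error below $L^{-3/14-o(1)}$.

**Vs. smoothing.** For smooth $h$, nonparametric regression estimates $\nabla h$ uniformly at rate $L^{-1+\epsilon}$ for every $\epsilon>0$ [20]. It estimates regular arcs of gradient lines at the same rate. Branches of the unsmoothed tree are thus less accurate by a power of $L$. This gives a quantitative reason for the smoothing that precedes tree fitting in [1].

## 6. Conclusion

For Poisson–Voronoi superpixels with Gaussian noise, and under (H), we described the error of tree fitting along regular gradient lines. It is Brownian, with variance $\xi/L$ up to logarithmic factors. Nearby branches merge on the same scale, and no bounded number of cuts can remove the resulting error.

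We have not proved a matching upper bound on the mislabeled area. That would require sharp estimates near saddles, where the slope vanishes. Square pixel grids also remain open, because the proof uses reflection symmetry in every direction.

## Appendix

*Proof of Lemma 1.* By (P1), $\chi(1/2+a\xi/S)\asymp\xi$ for each fixed $a>0$, and $\chi(1/2+Am/S)\gtrsim\xi$. Paths of sites and paths through their cells differ by $O(\log L)$, which is immaterial below.

**(a), (b).** The sites with $S\zeta\le\xi$ form a percolation with correlation length comparable to $\xi$. At that scale, rectangle crossings are finitely dependent and have probability close to one. The Peierls argument shows that a rectangle with sides comparable to $m$ fails to be crossed with probability at most $e^{-c\log^2L}$.

Thus all $3:1$ rectangles on a grid of mesh $m/100$ are crossed lengthwise. The crossings near $\Gamma$ form a connected net that surrounds every point of $\Gamma$, which proves (a). The same argument for the sites with $S\zeta\ge-\xi$ proves (b).

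**(d).** Choose $s\gtrsim\xi$ smaller than both $m/10$ and $\chi(1/2+Am/S)$. Consider an annulus with radii $s/2$ and $s$. By (P2) and the Harris inequality, the conditional probability, given the sites, that $\{S\zeta\le Am\}$ crosses it is at most $1-c(A')$. This holds outside an event of probability $O(L^{-A'})$, for any $A'$.

The BK inequality, applied conditionally on the sites, shows that more than $\log^2L$ disjoint crossings is a negligible event. Cover the given disc by $O((a/s)^2)$ discs of radius $s/2$.

**(c).** Replace the path $P$ by a subpath of diameter between $M$ and $2M$. By (b), $g\le t+Cm$ on $P$. Fix a constant $A_1$ much larger than $A$ and $C$. If $g\le t-A_1m$ somewhere on $P$, the net in (a) supplies the required subgraph.

Otherwise $P$ stays in the band $|g-t|\le A_1m$. At this scale $g$ is linear up to $O(M^2/L)=o(\xi)$. So $P$ crosses, from side to side, at least $cM/m$ well-separated boxes of side $O(m)$. These boxes are aligned with the level line and extend beyond levels $t\pm2A_1m$.

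Round $t$ up to a multiple of $\xi$. Call a site *low* if $W\le t-2\xi$, and *high* if $W>t$. A *wall* in a box is a path from its downhill side to its uphill side that consists of low sites followed by high sites.

The path $P$ must meet every wall in a box that it crosses, and it can do so only at a low site. The low part of the wall is then the required subgraph. It suffices to prove that a box has a wall with probability at least $(\log L)^{-C}$. We can then take $M=m(\log L)^{C+3}$, use independence of the boxes, and take a union bound over polynomially many levels and rows of boxes.

Center the box at a point $y$ of level $t$. Let $E$ be the event that a low circuit in $B(y,2\xi)$ surrounds $B(y,\xi)$ and is joined by a low path to the downhill side. Let $E'$ be the event that a high path joins $B(y,\xi)$ to the uphill side. Write $\eta$ for the set of sites.

Given $\eta$, reveal the set $\mathcal C$ of low sites joined to the downhill side by low paths in the box. It determines $E$. If $\mathcal C$ reaches the uphill side, there is a wall. Otherwise the sites outside $\mathcal C$ are conditionally independent, and each is high with at least its original probability. We may couple them so that they dominate the high sites of an independent configuration.

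Suppose $E$ holds, and $E'$ holds in that independent configuration. Follow its high path from the uphill side until just before it first meets $\mathcal C$. It must meet $\mathcal C$, because it crosses the circuit. This produces a wall. Hence

$$\mathbb P(\text{wall}\mid\eta)\ge\mathbb P(E\mid\eta)\,\mathbb P(E'\mid\eta).$$

Restrict the long path in $E$ to a downhill cone at $y$ together with $B(y,2\xi)$. Restrict the path in $E'$ to the opposite cone together with the same disc. In these regions a site has the required type with probability at least $1/2-C\xi/S$ inside $B(y,C\xi)$, and at least $1/2$ outside.

Color sites black independently with exactly these probabilities. Let $\beta(\eta)$ be the conditional probability that both shapes occur in black. Each factor on the right above is at least $\beta(\eta)$.

The two shapes can be assembled from $O(\log(m/\xi))$ rectangle crossings. By (P2), each has probability at least $c$. The Poisson FKG inequality gives $\mathbb E\beta\ge(\log L)^{-C}$. By Jensen's inequality, the probability of a wall is at least $(\mathbb E\beta)^2$, as required. □
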